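\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\REV}{\mathit{REV}}
\newcommand{\GAP}{\mathit{GAP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimating VCG Revenue in Sponsored Search Auctions:\\ A Communication Threshold at Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sponsored search auctions with $n$ slots and $n$ bidders in which click-through rates and bids are vectors in $[0,1]^d$. The website knows the rates, and the bidders jointly know the bids. We determine the deterministic communication needed to estimate the VCG revenue per slot within an additive $\eps$, when $\eps$ is small, $n$ is large in terms of $\eps$, and the tick size is at most $1/n$. It is $\Theta(\eps^{-1}\log n)$ bits for $d=1$, $2^{\Theta(1/\sqrt\eps)}\log n$ bits for $d=2$, and $\Theta(n\log n)$ bits for fixed $d\ge3$ and fixed $\eps$. For $d\ge5$, randomized protocols also need $\Omega(n)$ bits. In contrast, the cost of estimating the optimal social surplus per slot does not grow with $n$.
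\end{abstract}

\textbf{Keywords:} communication complexity, sponsored search auctions, VCG revenue, assignment markets, market-clearing prices, Morse--Sard theorem

\textbf{2012 ACM Classification:} Theory of computation $\rightarrow$ Communication complexity; Theory of computation $\rightarrow$ Computational pricing and auctions

\section{Introduction}

In the sponsored search model of Edelman, Ostrovsky and Schwarz (2007) and Varian (2007), a slot is described by its click-through rate and an advertiser by her value per click. Evren (2023) viewed this market as a two-party communication problem. The website holds the rates, the bidders pool their bids at no cost, and only messages between the two sides are counted. He proved that a deterministic protocol for the exact optimal surplus can hardly improve on sending all the bids. He then asked for the communication complexity of the revenue of the Vickrey--Clarke--Groves (VCG) mechanism. He also observed that a website needs a revenue estimate before entering the market, and suggested moving to the matching model of Shapley and Shubik (1971).

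We take up these questions together. Suppose that users fall into $d$ segments. Slot $j$ has a vector $a_j\in[0,1]^d$ of click-through rates, one for each segment, and bidder $i$ has a vector $b_i\in[0,1]^d$ of values per click. Each slot is sold to one bidder, and slot $j$ is worth $\ip{b_i}{a_j}$ to bidder $i$. This is a Shapley--Shubik market, and $d=1$ is the classical model.

A coarse histogram of the bids is enough to estimate the optimal surplus per slot, however large the market is. One might expect the same of the revenue. We show that the answer depends on the number of segments.

\begin{theorem}[Informal, see Theorems \ref{main} and \ref{random} for the formal versions]
Fix $d$ and a sufficiently small $\eps>0$. Let $n$ be large and the tick size at most $1/n$. The deterministic communication complexity of estimating the VCG revenue per slot within $\eps$ is
\[
\Theta(\eps^{-1}\log n)\ \text{ if } d=1,\qquad
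2^{\Theta(1/\sqrt\eps)}\log n\ \text{ if } d=2,\qquad
\Theta(n\log n)\ \text{ if } d\ge3.
\]
Randomized protocols need $n^{2/3-o(1)}$ bits if $d=3$, $n^{1-o(1)}$ bits if $d=4$, and $\Omega(n)$ bits if $d\ge5$. The lower bounds for $d\geq 3$ also apply to approximating the revenue within any constant factor.
\end{theorem}

The theorem has three consequences. First, with three segments, no deterministic protocol is asymptotically better than sending every bid to $O(\log n)$ bits of precision, even when only a crude estimate is wanted. Second, this cost comes from the payments. In the markets used for the deterministic lower bounds an optimal allocation is known in advance, and the surplus can always be estimated with a number of bits independent of $n$. Third, the theorem tells us how a tick size affects revenue. Moving each bid by at most $\delta$ changes the revenue per slot, in the worst case over all market sizes, by $\Theta(\delta)$ for $d=1$, by $\Theta(1/\log^2(1/\delta))$ for $d=2$, and by a constant for $d\ge3$ (Corollary \ref{tick}).

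The threshold has a geometric explanation. If two markets have nearly the same bids, then the difference of their price functions must be nearly flat somewhere on every level between zero and the largest price change. In the plane, the Morse--Sard theorem prevents such a function from having a whole interval of critical values. In three dimensions it does not, and we turn this failure into hard markets.

\subsection{Related Literature}

The closest work is Evren (2023), whose division of the input we keep. His lower bound is for the exact surplus with $d=1$, and it disappears once a constant error per slot is allowed. We borrow his idea of testing equality by comparing an inner product with sums of squares.

The communication needed to allocate goods has been studied by Nisan and Segal (2006), Segal (2007), Dobzinski, Nisan and Oren (2014), and Gonczarowski, Nisan, Ostrovsky and Rosenbaum (2019). Fadel and Segal (2009) asked how much more is needed to compute payments. Babaioff, Blumrosen and Schapira (2013) showed that the overhead can be linear in the number of players. Dobzinski and Ron (2021) and Rubinstein, Saxena, Thomas, Weinberg and Zhao (2021) showed that it can be exponential for specially designed social choice functions. Those results concern payments that implement a rule. Ours concern a rough estimate of the total VCG payment in a unit-demand market of fixed dimension.

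Gopalan, Meka, Raghavendra, Singhal and Wigderson (2025) study two-party estimation of quantities that are bilinear in two distributions. One-dimensional VCG prices are closely related to their greater-than problem, but prices in higher dimensions are not bilinear. Mai et al.\ (2026) use Gap-Hamming-Distance to prove lower bounds for estimating optimal transport costs, which are the analogue of surplus. Those bounds grow only as the error shrinks. Our randomized bounds also start from Gap-Hamming-Distance, through the theorem of Chakrabarti and Regev (2012), and hold for a fixed error.

In optimal transport, market-clearing prices are called Kantorovich potentials. Letrouit and M\'erigot (2024) and Ford (2026) study their quantitative stability and uniqueness under geometric assumptions on the support. The former also show that H\"older stability can fail on irregular domains. A protocol must work on all inputs, so we can make no such assumptions.

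The geometric ideas we use are classical. The theorem on critical values is due to Morse (1939) and Sard (1942), and its quantitative study goes back to Yomdin (1983). Pavlica and Zaj\'i\v{c}ek (2006) proved it for differences of convex functions in the plane; see also Bourgain, Korobkov and Kristensen (2013). We need a planar version with an explicit rate (Lemma \ref{sard}). We prove it in full as a tool and do not claim it as a contribution. Our hard markets follow the example of Whitney (1935), a function that is not constant on an arc of critical points. The arcs are Peano curves with gaps, in the spirit of the snowflake embeddings of Assouad (1983).

Section \ref{model} sets up the model and the tools from communication complexity. Section \ref{results} states and proves the results, and Section \ref{discussion} discusses what remains open.

\section{The Model and Preliminaries}\label{model}

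We write $|\cdot|$ for the Euclidean norm, and logarithms are to base $2$.

\subsection{Communication Complexity}

We work in the model of Yao (1979); see Kushilevitz and Nisan (1997). The parties are the website and the bidders. They may exchange messages for any number of rounds, and the website then produces an output from its input and the transcript. For a problem $f$, let $C(f)$ be the least worst-case number of bits used by a correct deterministic protocol. Let $R(f)$ be the same quantity for public-coin protocols that are correct with probability at least $2/3$ on each input.

Our deterministic bounds use a fooling set built from an error-correcting code.

\begin{lemma}\label{fooling}
Suppose that each word $w\in[M]^N$ specifies an input $a(w)$ for the website and an input $b(w)$ for the bidders. Suppose that any two words differing in at least $N/2$ positions can be named $w,w'$ so that no output is correct for both $(a(w),b(w))$ and $(a(w),b(w'))$. Then $C(f)\ge\frac N2\log\frac M4$.
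\end{lemma}

\begin{proof}
At most $2^NM^{N/2}$ words differ from a given word in fewer than $N/2$ positions. Hence we can greedily choose at least $(M/4)^{N/2}$ words at pairwise distance at least $N/2$. If $(a(w),b(w))$ and $(a(w'),b(w'))$ had the same transcript for two of these words, then $(a(w),b(w'))$ would have it too. The website would give the same output on $(a(w),b(w))$ and $(a(w),b(w'))$, a contradiction.
\end{proof}

Our randomized bounds use the hardness of Gap-Hamming-Distance on uniform inputs. For $w,w'\in\{1,2\}^H$, put $\chi_i=1$ if $w_i=w'_i$ and $\chi_i=-1$ otherwise.

\begin{lemma}[Chakrabarti and Regev 2012, Theorem 2.7]\label{ghd}
There is an absolute constant $\zeta>0$ with the following property. Let the parties hold independent uniform words $w,w'\in\{1,2\}^H$. They must accept if $\sum_i\chi_i\ge2\sqrt H$ and reject if $\sum_i\chi_i<-2\sqrt H$; otherwise either answer is correct. Every deterministic protocol that errs with probability at most $\zeta$ uses $\Omega(H)$ bits.
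\end{lemma}

\subsection{Sponsored Search Auctions and Our Model}

A \textbf{market} consists of slots $a_1,\dots,a_n\in[0,1]^d$, known to the website, and truthful bids $b_1,\dots,b_n\in[0,1]^d$, known to the bidders. An allocation is a permutation $\sigma$ of $[n]$. It is optimal if it maximizes the social surplus $\sum_i\ip{b_i}{a_{\sigma(i)}}$. Let $W$ be the optimal surplus, and let $W_{-i}$ be the optimal surplus without bidder $i$. The VCG mechanism chooses an optimal $\sigma$ and charges bidder $i$ the amount $W_{-i}-W+\ip{b_i}{a_{\sigma(i)}}$. Its \textbf{revenue per slot} is therefore
\begin{equation}\label{revformula}
\Rev(a,b)=\frac1n\Big(\sum_iW_{-i}-(n-1)W\Big).
\end{equation}

Given prices $p\in\RR^n$, slot $j$ is a \emph{favorite} of bidder $i$ if it maximizes $\ip{b_i}{a_j}-p_j$. The prices \emph{support} $\sigma$ if $\sigma(i)$ is a favorite of $i$ for every $i$. They are \emph{clearing} if they are non-negative and support some allocation.

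\begin{lemma}[Shapley and Shubik 1971; Demange 1982; Leonard 1983]\label{prices}
Every clearing price vector supports exactly the optimal allocations. There is a coordinatewise smallest clearing price vector $p$, and the VCG payment for slot $j$ is $p_j$.
\end{lemma}

We call these the \textbf{VCG prices}. No bidder pays more than her value, so they lie in $[0,d]$.

In the communication problems, every input coordinate is a multiple of the \textbf{tick size} $2^{-m}$. In the \textbf{Revenue Estimation Problem} $\REV_\eps$, the website must output a number within $\eps$ of $\Rev(a,b)$. In the \textbf{Revenue Gap Problem} $\GAP_K$, where $K\ge2$, it must accept if $\Rev(a,b)\ge c_0$ and reject if $\Rev(a,b)\le c_0/K$. Here $c_0\in(0,1)$ is an absolute constant fixed in Section \ref{high}. A protocol for $\REV_\eps$ with $\eps\le c_0/5$ solves $\GAP_K$. A protocol that approximates the revenue within a constant factor solves $\GAP_K$ for some constant $K$.

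\begin{remark}\label{surplus}
For fixed $d$, the surplus per slot $W/n$ can be estimated within $\eps$ using $O(\eps^{-d}\log(1/\eps))$ bits. The bidders move each bid by at most $\eps/(2\sqrt d)$ to a grid of $G=O(\eps^{-d})$ points. They send the number of bids at each point, rounded down to a multiple of $\lceil\eps n/(2dG)\rceil$. The website replaces the missing bids, of which there are at most $\eps n/(2d)$, by zero. Each of the two roundings changes $W/n$ by at most $\eps/2$.
\end{remark}

\section{Main Results and Their Proofs}\label{results}

\begin{theorem}[Formal Version]\label{main}
There is an absolute constant $\eps_0>0$ such that the following hold whenever $0<\eps\le\eps_0$ and $2^m\ge n$.
\begin{enumerate}[(a)]
\item If $d=1$ and $n\ge\eps^{-2}$, then $C(\REV_\eps)=\Theta(\eps^{-1}\log n)$.
\item If $d=2$ and $n\ge2^{1/\sqrt\eps}$, then $C(\REV_\eps)=2^{\Theta(1/\sqrt\eps)}\log n$.
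\item If $d\ge3$, $\eps$ and $K\ge2$ are fixed, then $C(\REV_\eps)$ and $C(\GAP_K)$ are both $\Theta(n\log n)$ as $n\to\infty$.
\end{enumerate}
The implied constants in (a) and (b) are absolute. Each upper bound is attained by a single message from the bidders to the website.
\end{theorem}

\begin{theorem}[Randomized Protocols]\label{random}
Fix $K\ge2$, and let $2^m\ge n$. As $n\to\infty$,
\[
R(\GAP_K)=\begin{cases}
\Omega(n^{2/3}/\log^9n)&\text{if } d=3,\\
\Omega(n/\log^9n)&\text{if } d=4,\\
\Omega(n)&\text{if } d\ge5.
\end{cases}
\]
The same bounds hold for $R(\REV_\eps)$ when $\eps\le\eps_0$.
\end{theorem}

The protocols round the bids, so the upper bounds reduce to the stability of VCG prices. We prove stability in the plane first and then give the protocols. For the lower bounds, we place many small one-dimensional auctions along a path, so that their effects add up in the price at its end. This works as long as no bidder prefers a slot on another part of the path. We fold the path into the cube with enough room to ensure that, and then apply Lemmas \ref{fooling} and \ref{ghd}.

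\subsection{Stability of Prices in the Plane}

In this subsection, coordinates may be arbitrary real numbers in $[0,1]$.

\begin{theorem}\label{stability}
Let $d=2$ and $0<\delta\le1/16$. Let $(a,b)$ and $(a,b')$ be markets with $|b_i-b'_i|\le\delta$ for all $i$, and let $p,p'$ be their VCG prices. Then $\max_j|p_j-p'_j|=O(1/\log^2(1/\delta))$, with an absolute implied constant.
\end{theorem}

We first show that a change in prices produces an interval of nearly critical values.

\begin{lemma}\label{critical}
In the setting of Theorem \ref{stability}, suppose that $\Delta=\max_j(p_j-p'_j)>0$. There is a function $U:\RR^2\to\RR$ with $2$-Lipschitz gradient such that, for every $t\in[0,\Delta)$, some $z\in[0,2]^2$ satisfies
\[
|U(z)-t|\le5\delta\qquad\text{and}\qquad|\nabla U(z)|\le4\sqrt\delta.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be an optimal allocation for $(a,b)$. Define
\[
u_i=\max_j\big(\ip{b_i}{a_j}-p_j\big),\quad
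f(y)=\max_i\big(\ip{b_i}{y}-u_i\big),\quad
F(z)=\min_{y\in\RR^2}\Big(f(y)+\tfrac12|y-z|^2\Big).
\]
Every slot is a favorite of some bidder, so $f(a_j)=p_j$. The function $F$ is the Moreau envelope of the convex function $f$, so it has a $1$-Lipschitz gradient (Moreau 1965). Define $\sigma',u'_i,f',F'$ in the same way for $(a,b')$, and set $U=F-F'$.

Fix $t\in[0,\Delta)$. Write $w_j=p_j-p'_j$ and $J=\{j:w_j>t\}$. The set $J$ is non-empty, and $p_j>0$ on $J$. More than $|J|$ bidders have a favorite in $J$ in the first market. Otherwise only the bidders in $\sigma^{-1}(J)$ would have one. Lowering all prices in $J$ by the same small amount would then still support $\sigma$, contradicting the minimality of $p$.

Hence some bidder $i$ has a favorite $j\in J$ in the first market, while $k=\sigma'(i)\notin J$. Let $e=u'_i-\ip{b'_i}{a_j}+p'_j\ge0$. Since $u'_i=\ip{b'_i}{a_k}-p'_k$ and $p_j-p_k\le\ip{b_i}{a_j-a_k}$, we have
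\[
e+w_j-w_k=\ip{b'_i}{a_k-a_j}+p_j-p_k\le\ip{b'_i-b_i}{a_k-a_j}\le2\delta.
\]
As $w_j>t\ge w_k$, it follows that $e\le2\delta$ and $t<w_j\le t+2\delta$.

Take $z=a_j+b_i$. For all $y$ we have $f(y)\ge p_j+\ip{b_i}{y-a_j}$ and $f'(y)\ge p'_j-e+\ip{b'_i}{y-a_j}$. Taking envelopes gives $F\ge\ell$ and $F'\ge\ell'$, where
\[
\ell(x)=p_j+\ip{b_i}{x-a_j}-\tfrac12|b_i|^2,\qquad
\ell'(x)=p'_j-e+\ip{b'_i}{x-a_j}-\tfrac12|b'_i|^2.
\]
Choosing $y=a_j$ in the two minima gives
\[
F(z)\le p_j+\tfrac12|b_i|^2=\ell(z),\qquad
F'(z)\le p'_j+\tfrac12|b_i|^2=\ell'(z)+e+\tfrac12|b_i-b'_i|^2\le\ell'(z)+3\delta.
\]
Thus $F(z)=\ell(z)$, $\nabla F(z)=b_i$, and $w_j\le U(z)\le w_j+3\delta$. In particular $|U(z)-t|\le5\delta$.

A non-negative function $G$ on $\RR^2$ with $1$-Lipschitz gradient satisfies $|\nabla G|^2\le2G$. Applying this to $F'-\ell'$ gives $|\nabla F'(z)-b'_i|\le\sqrt{6\delta}$. Therefore $|\nabla U(z)|\le\sqrt{6\delta}+\delta\le4\sqrt\delta$.
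\end{proof}

Next we show that such an interval must be short.

\begin{lemma}\label{sard}
Let $V:\RR^2\to\RR$ have a $1$-Lipschitz gradient, let $0<h\le1/2$, and let $I$ be an interval of length $\lambda\le1$. Suppose that for every $t\in I$ some $z_t\in[0,2]^2$ satisfies $|V(z_t)-t|\le h^2$ and $|\nabla V(z_t)|\le h$. Then $\lambda=O(1/\log^2(1/h))$.
\end{lemma}

\begin{proof}
We may assume $\lambda\ge4h$. Let $\rho(z)$ be the distance from $z$ to $\{z_t:t\in I\}$, so that $|\nabla V|\le\rho+h$. Define
\[
G_t=|V-t|+\rho^2,\qquad E_t(s)=\{z:G_t(z)<s\}.
\]
The function $G_t$ is locally Lipschitz, and $|\nabla G_t|\le3(\rho+h)$ almost everywhere. For $j\ge0$ put
\[
s_j=4^{j+1}h^2,\qquad \mu_j=\inf_{t\in I}\frac{\operatorname{area}E_t(s_j)}{s_j}.
\]
On the disc of radius $h$ around $z_t$ we have $G_t\le\frac72h^2$. Hence $\mu_0\ge\pi/4$.

The isoperimetric inequality, in its Sobolev form, says that $\|\psi\|_2\le\|\nabla\psi\|_1/(2\sqrt\pi)$ for every compactly supported Lipschitz function $\psi$ on $\RR^2$. Apply it to $\psi=\max(2s_j-G_t,0)$, which is at least $s_j$ on $E_t(s_j)$. Since $3<2\sqrt\pi$, we obtain
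\begin{equation}\label{sobolev}
s_j^{3/2}\sqrt{\mu_j}\le\int_{E_t(2s_j)}(\rho+h)\,dz\qquad(t\in I).
\end{equation}

Let $k\ge1$ satisfy $s_k\le\lambda$, and let $t_0\in I$. Choose an interval $I_0\subseteq I$ of length $s_k/2$ containing $t_0$. For $j<k$ and $t\in I_0$ we have $E_t(2s_j)\subseteq E_{t_0}(s_k)$. A given point $z$ lies in $E_t(2s_j)$ for a set of $t$ of measure at most $4s_j$, and for no $t$ at all unless $\rho(z)+h\le2\sqrt{s_j}$. Integrating \eqref{sobolev} over $I_0$ therefore gives
\[
\sqrt{\mu_j}\le\frac8{s_k}\int_{E_{t_0}(s_k)}\frac{\rho+h}{\sqrt{s_j}}\,\mathbf 1\big[\rho+h\le2\sqrt{s_j}\big]\,dz.
\]
At each point, the non-zero integrands form a geometric sequence in $j$ with ratio $1/2$ and first term at most $2$. Summing over $j<k$ and taking the infimum over $t_0$, we get
\[
\sum_{j<k}\sqrt{\mu_j}\le32\mu_k.
\]
Since $\sum_{j<k}(j+1)\ge(k+1)^2/4$, induction yields $\mu_k\ge\big((k+1)/128\big)^2$ whenever $s_k\le\lambda$.

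Take the largest such $k$. Then $4^{k+2}h^2>\lambda\ge4h$, so $k+1>\frac12\log(1/h)$. Every set $E_t(s_k)$ lies in $[-1,3]^2$, and hence
\[
\lambda\,\mu_ks_k\le\int_I\operatorname{area}E_t(s_k)\,dt\le16\cdot2s_k.
\]
Thus $\lambda\le32/\mu_k=O(1/\log^2(1/h))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
By symmetry it suffices to bound $\Delta=\max_j(p_j-p'_j)$ when it is positive. We have $\Delta\le2$. Take $U$ from Lemma \ref{critical}, and apply Lemma \ref{sard} with $V=U/2$, $h=2\sqrt\delta$ and $I=[0,\Delta/2)$.
\end{proof}

\subsection{The Protocols}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
The bidders move each bid by at most $\delta$ to a fixed grid of $O(\delta^{-d})$ points. They send the multiset of rounded bids, and the website outputs the revenue per slot of the rounded market. The message takes $O(\delta^{-d}\log n)$ bits as a histogram, or $O(n\log(1/\delta))$ bits as a list.

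For $d=1$, sort the slots and the bids in decreasing order. The VCG prices are then $p_j=\sum_{i=j}^{n-1}(a_i-a_{i+1})b_{i+1}$ (Edelman, Ostrovsky and Schwarz 2007). Rounding changes each of them by at most $\delta$, so we take $\delta=\eps$ and send the histogram.

For $d=2$, Theorem \ref{stability} allows $\delta=2^{-O(1/\sqrt\eps)}$, and we again send the histogram.

For general $d$, rounding changes $W$ and each $W_{-i}$ by at most $n\sqrt d\,\delta$. By \eqref{revformula}, it changes $\Rev$ by at most $2n\sqrt d\,\delta$. We take $\delta=\eps/(2n\sqrt d)$ and send the list. With $\eps=c_0/5$, this also solves $\GAP_K$.
\end{proof}

\subsection{Connecting Auctions Along a Path}

We build the hard markets in the non-negative orthant and rescale them afterwards. Dividing all slots and bids by $Z$ divides the VCG prices by $Z^2$.

\begin{definition}
A \emph{line auction} consists of slot positions $0=s_1\le\dots\le s_r\le1$ and bids $\frac14\le t_1\le\dots\le t_r\le\frac34$. With $s_{r+1}=1$, its \emph{gain} is
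\[
\gamma=\sum_{i=1}^rt_i(s_{i+1}-s_i)-\frac12,
\]
and its \emph{tolerance} is $(1-s_r)/4$. The \emph{plain} auction has $r=1$ and $t_1=1/2$, so its gain is zero.
\end{definition}

Let $y_0,\dots,y_T$ be distinct points of $\ZZ_{\ge0}^d$ such that each $e_k=y_k-y_{k-1}$ is a coordinate vector or its negative. Place a line auction on each edge of this path. The auction on edge $k$ contributes the slots $y_{k-1}+s_ie_k$ and the bids $y_{k-1}+t_ie_k$, for $1\le i\le r$. Finally, add an equal positive number of \emph{terminal} slots and bids, all located at $y_T$. Number the slots and the bids in their order along the path. In particular, $a_1=y_0$.

\begin{definition}
Real numbers $\phi_0=0,\phi_1,\dots,\phi_T$ are \emph{admissible offsets} if
\begin{enumerate}[(i)]
\item $\phi_k-\phi_{k-1}$ is at least the gain of the auction on edge $k$, and exceeds it by at most the tolerance of that auction; and
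\item $|\phi_j-\phi_k|\le\frac18|y_j-y_k|^2$ for all $j,k$.
\end{enumerate}
They are \emph{exact} if every increment $\phi_k-\phi_{k-1}$ equals the corresponding gain.
\end{definition}

\begin{lemma}\label{wiring}
Given admissible offsets, there is a continuous function $P$ on the path, monotone along each edge and with $P(y_k)=\frac12|y_k|^2+\phi_k$, such that the following hold.
\begin{enumerate}[(a)]
\item Giving slot $i$ to bidder $i$ is optimal, and the VCG prices satisfy $p_i\le P(a_i)-\min P$.
\item If the offsets are exact, then also $p_i\ge P(a_i)-P(y_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For edge $k$, let $q_k$ be the piecewise linear function on $[0,1]$ with $q_k(0)=0$ and slope $t_i$ on $[s_i,s_{i+1}]$. If necessary, raise its slope on $[s_r,1]$ so that $q_k(1)=\frac12+\phi_k-\phi_{k-1}$. By (i), the slope rises by at most $1/4$. So $q_k$ is convex, with slopes in $[1/4,1]$. Define
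\[
P(y_{k-1}+se_k)=\tfrac12|y_{k-1}|^2+\phi_{k-1}+s\ip{y_{k-1}}{e_k}+q_k(s).
\]
This function has the stated values at the vertices. Its slope on edge $k$ is the inner product of $e_k$ with a point of that edge. The edge lies in the non-negative orthant, so the slope does not change sign.

A bidder located at $x$ ranks the points $y$ of the path by the cost $c(y)=P(y)-\ip xy+\frac12|x|^2$. At vertices and along edges, this cost is
\begin{equation}\label{cost}
c(y_j)=\tfrac12|x-y_j|^2+\phi_j,\qquad c(y_{l-1}+se_l)=c(y_{l-1})+q_l(s)-s\xi_l,
\end{equation}
where $\xi_l=\ip{x-y_{l-1}}{e_l}$. If $\xi_l\notin(0,1)$, the cost is monotone along edge $l$. We show that each bidder's own slot minimizes her cost over the whole path.

For a terminal bidder every $\xi_l$ is an integer, so only vertices need checking. By (ii), $c(y_j)\ge c(y_T)$ for all $j$.

Now let $x=y_{k-1}+t_ie_k$, and let $c^*$ be the cost of her own slot. We have $\xi_k=t_i$, and $s_i$ minimizes $q_k(s)-st_i$. So the cost is at least $c^*$ on all of edge $k$.

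Consider a vertex $y_j$ with $j\notin\{k-1,k\}$. If $\ip{y_j-y_{k-1}}{e_k}\le0$, then $|x-y_j|^2\ge|x-y_{k-1}|^2+|y_j-y_{k-1}|^2$, and (ii) gives
\[
c(y_j)\ge c(y_{k-1})+\tfrac38|y_j-y_{k-1}|^2\ge c^*+\tfrac38.
\]
Otherwise $\ip{y_j-y_k}{e_k}\ge0$ by integrality, and the same argument with $y_k$ gives $c(y_j)\ge c^*+\frac38$.

It remains to consider an edge $l\ne k$ with $\xi_l\in(0,1)$. Since $x$ has only one non-integer coordinate, this edge is a translate of edge $k$ in a perpendicular direction. It shares no vertex with edge $k$, and $\xi_l\in[1/4,3/4]$. By \eqref{cost}, the slope of the cost along it is at most $3/4$ in absolute value. Every point of the edge is within $1/2$ of an endpoint, so its cost is at least $c^*+\frac38-\frac38=c^*$.

The prices $P(a_i)-\min P$ therefore are non-negative and support the identity allocation. Lemma \ref{prices} gives (a).

By the same lemma, the VCG prices support the identity allocation, so $p_{i+1}-p_i\ge\ip{b_i}{a_{i+1}-a_i}$. If the offsets are exact, no slope was raised, and the right side equals $P(a_{i+1})-P(a_i)$. Summing these inequalities and using $p_1\ge0$ gives (b).
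\end{proof}

\subsection{Folding the Path}

Only some edges, called \emph{active}, will depend on the input. All other edges carry the plain auction. To satisfy (ii), vertices separated by many active edges must be far apart. Write $\ell(y,y')$ for the number of active edges between the vertices $y$ and $y'$.

\begin{lemma}\label{peano}
Let $1=g_0\le g_1\le\dots\le g_L$ be integers, and set
\[
N=3^{dL},\qquad S=3^L\Big(1+2\sum_{j=1}^Lg_j3^{-j}\Big).
\]
There is a self-avoiding lattice path in $[0,S]^d$ from $0$ to $(S,\dots,S)$ with $N$ active edges and at most $N\big(d+3^d\sum_{j=1}^Lg_j3^{-dj}\big)$ edges in total. It satisfies
\begin{equation}\label{separation}
|y-y'|\ge g_j\quad\text{whenever }\ell(y,y')\ge1\text{ and $j\ge0$ is least with }\ell(y,y')\le3^{dj}.
\end{equation}
\end{lemma}

\begin{proof}
We use Peano's ordering of the unit cubes of $[0,3]^d$. Consecutive cubes share a facet, and one can walk from $0$ to $(3,\dots,3)$ by crossing each cube in turn from a corner to the opposite corner. Such an ordering exists by induction on $d$. Traverse the three layers by the $(d-1)$-dimensional ordering forward, backward and forward, alternating between the bottom and top of the current layer. Since $3^{d-1}$ is odd, each layer is entered at the bottom and left at the top.

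For $L=0$, take a path of $d$ edges from $0$ to $(1,\dots,1)$ and make its first edge active. For $L\ge1$, place a reflected copy of the path for $g_0,\dots,g_{L-1}$ in each of $3^d$ subcubes, following Peano's ordering. Pull the subcubes apart so that neighbors are separated by gaps of width $g_L$. Join consecutive copies by straight \emph{connectors} of $g_L$ inactive edges. The side lengths satisfy $S_L=3S_{L-1}+2g_L$, and the edge counts satisfy $T_L=3^dT_{L-1}+(3^d-1)g_L$. This gives the stated values.

We prove \eqref{separation} by induction on $L$; it is clear for $L=0$. Index the subcubes by $\{0,1,2\}^d$. The \emph{address} of a vertex in a subcube is the set containing the index of that subcube. The address of a vertex inside a connector is the set of the two indices that it joins. Each address is a product of intervals of indices.

If $y$ and $y'$ have disjoint addresses, the addresses are disjoint in some coordinate. A full gap then separates $y$ from $y'$ in that coordinate, so $|y-y'|\ge g_L\geq g_j$. Otherwise both addresses contain some subcube. Move $y$ and $y'$ to their nearest points in that subcube. This sends a connector vertex to an end of its connector, preserves $\ell(y,y')$, and does not increase $|y-y'|$. The induction hypothesis now applies.
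\end{proof}

\subsection{Lower Bounds in Dimensions One and Two}

Here each active edge compares two counts. For $\alpha,\beta\in[M]$, the \textbf{counting auction} has $\alpha$ slots at position $0$ and $M-\alpha$ slots at position $1$. It has $\beta-1$ bids equal to $3/8$ and $M-\beta+1$ bids equal to $1/2$. Its gain is $t_\alpha-1/2$, which is $-1/8$ if $\alpha<\beta$ and $0$ otherwise.

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}(a) and (b)]
For $d=1$, use the straight path from $0$ to $S=N=\lfloor1/(1000\eps)\rfloor$, with all edges active. For $d=2$, use Lemma \ref{peano} with $g_j=3^j$ and $L=\lfloor1/(100\sqrt\eps)\rfloor$, so that $N=9^L$ and $S\le3L\cdot3^L$. In both cases the path has at most $7N$ edges, and
\begin{equation}\label{lowdim}
|y-y'|^2\ge\ell(y,y')\ \text{ for all vertices},\qquad \frac{N}{256S^2}>2\eps.
\end{equation}
Put $M=\lfloor n/(4N)\rfloor$. When $\eps_0$ is small, the assumptions on $n$ give $M\ge4\sqrt n$, $7N\le n/4$ and $16S\le n$.

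Given words $w,w'\in[M]^N$, place the counting auction with $(\alpha,\beta)=(w_i,w'_i)$ on the $i$th active edge. Add terminal slots and bids until there are $n$ of each. At least $n/2$ slots are terminal. The slots depend only on $w$, and the bids only on $w'$. The exact offsets are non-positive and satisfy (ii) by \eqref{lowdim}. Since $y_0=0$, condition (ii) also gives $\min P=P(y_0)=0$. Every slot is at a vertex, so Lemma \ref{wiring} determines all VCG prices: a slot at $y_k$ costs $\frac12|y_k|^2+\phi_k$.

If $w'=w$, all offsets are zero. If the words differ in at least $N/2$ positions, name them so that $w_i<w'_i$ in at least $N/4$ positions. Then $\phi_T\le-N/32$. So the revenue per slot for $(w,w')$ is smaller than that for $(w,w)$ by at least $N/64$.

Divide all coordinates by the power of two $Z\in[S,2S)$. They become multiples of $1/(8Z)$, and $8Z\le n\le2^m$, so the inputs are valid. The difference in revenue is now at least $N/(256S^2)>2\eps$. Lemma \ref{fooling} gives $C(\REV_\eps)\ge\frac N4\log n$. Finally, $N=\Omega(1/\eps)$ for $d=1$, and $N=2^{\Omega(1/\sqrt\eps)}$ for $d=2$.
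\end{proof}

\subsection{Lower Bounds in Dimension Three and Above}\label{high}

Adding zero coordinates does not change a market, so we may assume $d\in\{3,4,5\}$.

\paragraph{The auction on an active edge.}
We now need to compare two long numbers using only a bounded number of bidders. Let $\alpha,\beta\in[0,1/16]$ and $\theta\in[0,1/256]$. The \textbf{square auction} has $r=4$ and is defined by
\begin{align*}
(s_{i+1}-s_i)_{i=1}^4&=\tfrac14(1,1,1,1)+\alpha\,(1,-1,-1,1)+2\alpha^2(1,1,-1,-1),\\
(t_i)_{i=1}^4&=\tfrac1{16}(5,7,9,11)+\tfrac\beta2(1,-1,-1,1)+(\theta-\beta^2)(1,1,1,1).
\end{align*}
The four differences are positive and sum to $1$. The bids are increasing and lie in $[1/4,3/4]$. The last difference is at least $1/4$, so the tolerance is at least $1/16$. The inner product of the two rows is $\frac12-\alpha^2+2\alpha\beta+\theta-\beta^2$. Hence the gain is
\begin{equation}\label{square}
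\gamma=\theta-(\alpha-\beta)^2.
\end{equation}

\paragraph{The path.}
Apply Lemma \ref{peano} with $g_j=3^j\lceil L^2/(L-j+1)^2\rceil$. Then $3^L\le S\le7L^23^L$. Since $g_j\le j^23^j$ for $j\ge1$, the path has $O(N)$ edges.

We translate and extend it so that its two ends have the same norm. Let $(\kappa,\nu)$ be $(2,3)$, $(3,6)$ or $(2,4)$ for $d=3$, $4$ or $5$, respectively. In each case $\kappa^2+(d-2)+(\nu-1)^2=\nu^2$. Translate the path to start at $y_0=(0,\dots,0,\nu S)$. Then append two straight inactive segments:
\[
(S,S,\dots,S,(\nu+1)S)\ \to\ (\kappa S,S,\dots,S,(\nu+1)S)\ \to\ (\kappa S,S,\dots,S,(\nu-1)S)=y_T.
\]
The extended path lies in $[0,7S]^d$, has $T=\Theta(N)$ edges, and satisfies $|y_T|=|y_0|$. Property \eqref{separation} still holds. Indeed, the nearest point of the cube to any point of the first segment is the old endpoint, and the second segment is at distance at least $S\ge g_L$ from the cube.

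We record three consequences of \eqref{separation}. There is an absolute constant $c_1\in(0,1)$ such that any two vertices with $\ell=\ell(y,y')$ satisfy
\begin{equation}\label{far}
|y-y'|^2\ge\ell^{2/d},\qquad |y-y'|^2\ge c_1S^2\frac\ell N,\qquad |y-y'|^2\ge c_1S^2\Big(\frac\ell N\Big)^{0.45}\ \text{ if } d=5.
\end{equation}
To see this, let $\ell\ge1$ and take $j$ as in \eqref{separation}. The first bound follows from $g_j\ge3^j$. For the others, put $i=L-j$. Then $\ell/N\le3^{-di}$, while $g_j^2\ge\frac1{49}S^23^{-2i}(i+1)^{-4}$. The bounds follow because $d>2$ and $5\cdot0.45>2$.

\paragraph{The market.}
Choose the largest $L$ for which $4T\le c_0n/(dK)$. Then $N=\Theta(n)$ for fixed $K$. Let $\eta\le1/16$ be a power of two, to be chosen below, and put $\theta=\eta^2/2$.

The website and the bidders each hold a sequence of $N$ multiples of $\eta$ in $[0,1/16]$, say $(\alpha_i)$ and $(\beta_i)$. Place the square auction with parameters $\alpha_i,\beta_i,\theta$ on the $i$th active edge. Add terminal slots and bids until there are $n$ of each, and divide all coordinates by the power of two $Z\in[7S,14S)$. The slots depend only on $(\alpha_i)$, and the bids only on $(\beta_i)$. All coordinates are multiples of $\theta/Z$. Each choice of $\eta$ below has $Z/\theta=o(n)$, so the inputs respect the tick size for large $n$.

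\begin{lemma}\label{gap}
Suppose that this market has admissible offsets before rescaling.
\begin{enumerate}[(a)]
\item If they are exact, then $\Rev\ge\phi_T/(392S^2)$.
\item If $\phi_T\le0$, then $\Rev\le c_0/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we may assume $\phi_T>0$. Since $|y_T|=|y_0|$, Lemma \ref{wiring}(b) shows that each terminal slot costs at least $\phi_T/Z^2$ after rescaling. At least half of the slots are terminal, and $Z<14S$.

For (b), we claim that $P$ is smallest at $y_T$. By monotonicity on edges, it suffices to check vertices. If $y_k$ is in the cube, then $y_0$ and $y_k-y_0$ have non-negative coordinates. By (ii),
\[
P(y_k)\ge\tfrac12|y_0|^2+\tfrac12|y_k-y_0|^2+\phi_k\ge\tfrac12|y_0|^2\ge P(y_T).
\]
If $y_k$ is on one of the appended segments, then $\ip{y_k-y_T}{y_T}\ge0$. This is clear on the second segment, and on the first the inner product is at least $\big(2(\nu-1)-\kappa(\kappa-1)\big)S^2>0$. Using (ii) again,
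\[
P(y_k)-P(y_T)\ge\tfrac12|y_k-y_T|^2+\phi_k-\phi_T\ge0.
\]
By Lemma \ref{wiring}(a), the terminal slots have price zero. There are at most $4T$ other slots, each with price at most $d$. Hence $\Rev\le4Td/n\le c_0/K$.
\end{proof}

The proof of Theorem \ref{random} uses an absolute constant $c_2>0$ that depends only on $c_1$ and $\zeta$. We set
\[
c_0=\frac1{392}\min\Big(\frac{c_1}{32},\frac{c_2}2\Big),
\]
and we require $\eps_0\le c_0/5$. It then suffices to prove the lower bounds for $\GAP_K$.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(c)]
Take $d=3$, and choose $\eta$ so that
\[
\frac{c_1S^2}{32N}<\theta\le\frac{c_1S^2}{8N}.
\]
Since $S=N^{1/3+o(1)}$, we have $\eta=N^{-1/6+o(1)}$ and $Z/\theta=O(N/S)=o(n)$. Put $M=1/(16\eta)$. Given words $w,w'\in[M]^N$, let $\alpha_i=(w_i-1)\eta$ and $\beta_i=(w'_i-1)\eta$.

Define offsets that are constant on inactive edges. On the $i$th active edge, let them increase by $\theta$ if $w_i=w'_i$ and decrease by $\theta$ otherwise. By \eqref{square}, the increment equals the gain in the first case. In the second case it exceeds the gain by $(\alpha_i-\beta_i)^2-\eta^2\in[0,1/256]$, which is within the tolerance. So (i) holds. The offsets change by at most $\theta\ell$ across $\ell$ active edges, so (ii) follows from the second bound in \eqref{far}.

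If $w=w'$, the offsets are exact and $\phi_T=\theta N>c_1S^2/32$. Lemma \ref{gap}(a) gives $\Rev\ge c_0$. If $w$ and $w'$ differ in at least $N/2$ positions, then $\phi_T\le0$, and Lemma \ref{gap}(b) gives $\Rev\le c_0/K$. By Lemma \ref{fooling},
\[
C(\GAP_K)\ge\frac N2\log\frac M4=\Omega(n\log n).\qedhere
\]
\end{proof}

For randomized protocols, we make the offsets follow a random walk. The path leaves enough room for its typical fluctuations.

\begin{proof}[Proof of Theorem \ref{random}]
If $d=5$, let $H=N$. If $d\in\{3,4\}$, let $H$ be the largest power of three that is at most $N^2/(S^4L)$. In the latter case $H\le N$ and $H=\Omega(N^{2-4/d}/L^9)$. In all cases $H$ divides $N$, and it suffices to prove $R(\GAP_K)=\Omega(H)$.

Choose $\eta$ so that
\[
\frac{c_2S^2\sqrt H}{4N}<\theta\le\frac{c_2S^2\sqrt H}{N}.
\]
For $d=5$ the right side is $N^{-1/10+o(1)}$. For $d\in\{3,4\}$ it is at most $c_2/\sqrt L$. Thus $\eta\le1/16$ for large $n$. Also $Z/\theta=O(N/S)=o(n)$.

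Let $w,w'\in\{1,2\}^H$ be independent and uniform, and define $\chi_i$ as in Lemma \ref{ghd}. Repeat all three sequences periodically to length $N$, and let $\alpha_i=(w_i-1)\eta$ and $\beta_i=(w'_i-1)\eta$. By \eqref{square}, the gain on the $i$th active edge is $\theta\chi_i$. We claim that the exact offsets satisfy (ii) with probability at least $1-\zeta/2$. Below, $A$ is a sufficiently large constant depending only on $\zeta$.

Suppose first that $d=5$. For $0\le i\le5L$, split $[N]$ into $3^i$ equal consecutive blocks. By Hoeffding's inequality, the sum of $\chi$ over a given block exceeds $A\sqrt N\,3^{-0.45i}$ in absolute value with probability at most $2\exp(-A^23^{0.1i}/2)$. Summed over all blocks and all $i$, these probabilities total at most $\zeta/2$. An interval of length $\ell$ is a disjoint union of blocks of length at most $\ell$, with at most four blocks of each length. So, outside the exceptional event, the offsets change across any $\ell$ consecutive active edges by at most
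\[
11A\theta\sqrt N\,(\ell/N)^{0.45}\le11Ac_2S^2(\ell/N)^{0.45}.
\]
The third bound in \eqref{far} gives (ii) if $c_2\le c_1/(88A)$.

Suppose next that $d\in\{3,4\}$. There are at most $H^2\le3^{8L}$ intervals in $[H]$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-\zeta/2$:
\[
\Big|\sum_{i=1}^H\chi_i\Big|\le A\sqrt H,\qquad \Big|\sum_{i\in J}\chi_i\Big|\le A\sqrt{|J|L}\quad\text{for every interval }J\subseteq[H].
\]
A run of $\ell$ active edges consists of at most $\ell/H$ full periods and at most two partial periods. Across it, the offsets change by at most
\[
\theta A\Big(\frac{\ell}{\sqrt H}+2\sqrt{\ell L}\Big)\le Ac_2\Big(S^2\frac\ell N+2\sqrt\ell\Big).
\]
Since $\sqrt\ell\le\ell^{2/d}$, the first two bounds in \eqref{far} give (ii) if $c_2\le c_1/(24A)$. We take $c_2=c_1/(88A)$, which proves the claim.

Assume now that (ii) holds. We have $\phi_T=\theta\frac NH\sum_{i=1}^H\chi_i$. If the sum is at least $2\sqrt H$, then $\phi_T>c_2S^2/2$, and Lemma \ref{gap}(a) gives $\Rev\ge c_0$. If the sum is negative, Lemma \ref{gap}(b) gives $\Rev\le c_0/K$.

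Take any randomized protocol for $\GAP_K$, and reduce its error to $\zeta/2$ by a constant number of repetitions. Run on this market, it solves the problem in Lemma \ref{ghd} with total error at most $\zeta$. Some fixing of its coins does so too, and therefore $R(\GAP_K)=\Omega(H)$.
\end{proof}

\begin{remark}\label{anyprices}
The randomized bounds do not depend on choosing the lowest clearing prices. Replace each line auction in the last proof by the one with bids $t_1,t_1,\dots,t_r,t_r$ and positions $s_1,s_2,s_2,\dots,s_r,s_r,1$. The gains do not change, and the two copies of bidder $t_i$ now hold slots at $s_i$ and $s_{i+1}$. When (ii) holds, every clearing price vector supports this allocation and gives equal prices to identical slots. It must therefore equal $P$ up to an additive constant. So the same lower bounds apply to estimating, within $\eps_0$, the price difference between the first and last slots under any rule for selecting clearing prices.
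\end{remark}

We end with the consequence for tick sizes. Let $\omega_d(\delta)$ be the supremum of $|\Rev(a,b)-\Rev(a,b')|$ over all $n$ and all real-valued markets with $|b_i-b'_i|\le\delta$ for every $i$.

\begin{corollary}\label{tick}
As $\delta\to0$, we have $\omega_1(\delta)=\Theta(\delta)$, $\omega_2(\delta)=\Theta(1/\log^2(1/\delta))$, and $\omega_d(\delta)=\Theta(1)$ for each fixed $d\ge3$.
\end{corollary}

\begin{proof}
The upper bounds follow from the price formula for $d=1$, from Theorem \ref{stability}, and from $\Rev\le d$. Conversely, if $\omega_d(\delta)\le\eps\le\eps_0$, then the histogram protocol solves $\REV_\eps$ with $O(\delta^{-d}\log n)$ bits for every $n$. By Theorem \ref{main}, this forces $\eps=\Omega(\delta)$ for $d=1$ and $\eps=\Omega(1/\log^2(1/\delta))$ for $d=2$, and it is impossible for $d\ge3$.
\end{proof}

\section{Discussion}\label{discussion}

Surplus and revenue behave very differently once a small error is allowed. A summary of the bids whose length does not depend on $n$ determines the surplus per slot approximately, in every fixed dimension. For VCG revenue, a summary of logarithmic length suffices with one or two user segments. With three segments, a deterministic protocol needs as many bits, up to a constant factor, as a list of all the bids to $O(\log n)$ bits of precision.

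The lower bounds concern exact clearing prices for the true bids. They do not say that approximate equilibria are expensive, since VCG run on rounded bids gives every bidder a slot that is nearly her favorite. They show that for $d\ge3$ the revenue of such an auction can be far from the revenue of VCG on the true bids.

Some questions about randomized protocols remain open. For $d=3$, our bounds leave a gap between $n^{2/3-o(1)}$ and $O(n\log n)$. The gap is polylogarithmic for $d=4$ and logarithmic for $d\ge5$. For $d=2$, we do not know whether randomization removes the exponential dependence on $1/\sqrt\eps$. Finally, our hard markets lie on highly irregular paths. It would be useful to know which priors on the bids allow a website to estimate its revenue cheaply in every dimension.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
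\item Assouad, P. (1983). Plongements lipschitziens dans $\RR^n$. \emph{Bull. Soc. Math. France} 111.
\item Babaioff, M., L. Blumrosen and M. Schapira (2013). The communication burden of payment determination. \emph{Games Econom. Behav.} 77.
\item Bourgain, J., M. V. Korobkov and J. Kristensen (2013). On the Morse--Sard property and level sets of Sobolev and BV functions. \emph{Rev. Mat. Iberoam.} 29.
\item Chakrabarti, A. and O. Regev (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41. arXiv:1009.3460.
\item Demange, G. (1982). Strategyproofness in the assignment market game. Working paper, \'Ecole Polytechnique.
\item Dobzinski, S., N. Nisan and S. Oren (2014). Economic efficiency requires interaction. \emph{STOC}.
\item Dobzinski, S. and S. Ron (2021). The communication complexity of payment computation. \emph{STOC}.
\item Edelman, B., M. Ostrovsky and M. Schwarz (2007). Internet advertising and the generalized second-price auction. \emph{Amer. Econom. Rev.} 97.
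\item Evren, S. (2023). Social surplus maximization in sponsored search auctions requires communication. arXiv preprint.
\item Fadel, R. and I. Segal (2009). The communication cost of selfishness. \emph{J. Econom. Theory} 144.
\item Ford, W. (2026). Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595.
\item Gonczarowski, Y. A., N. Nisan, R. Ostrovsky and W. Rosenbaum (2019). A stable marriage requires communication. \emph{Games Econom. Behav.} 118.
\item Gopalan, P., R. Meka, P. Raghavendra, M. Singhal and A. Wigderson (2025). The communication complexity of distributed estimation. arXiv:2511.21015.
\item Kushilevitz, E. and N. Nisan (1997). \emph{Communication Complexity}. Cambridge University Press.
\item Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. \emph{J. Polit. Econ.} 91.
\item Letrouit, C. and Q. M\'erigot (2024). Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908.
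\item Mai, H., H. Nguyen, L. Doan, N. Vu, K. Nguyen, N. Duong and T. Do (2026). Field codes for distributed coupling samplers and certified empirical transport. arXiv:2607.27078.
\item Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93.
\item Morse, A. P. (1939). The behavior of a function on its critical set. \emph{Ann. of Math.} 40.
\item Nisan, N. and I. Segal (2006). The communication requirements of efficient allocations and supporting prices. \emph{J. Econom. Theory} 129.
\item Pavlica, D. and L. Zaj\'i\v{c}ek (2006). Morse--Sard theorem for d.c.\ functions and mappings on $\RR^2$. \emph{Indiana Univ. Math. J.} 55.
\item Rubinstein, A., R. R. Saxena, C. Thomas, S. M. Weinberg and J. Zhao (2021). Exponential communication separations between notions of selfishness. \emph{STOC}.
\item Sard, A. (1942). The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.} 48.
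\item Segal, I. (2007). The communication requirements of social choice rules and supporting budget sets. \emph{J. Econom. Theory} 136.
\item Shapley, L. S. and M. Shubik (1971). The assignment game I: The core. \emph{Internat. J. Game Theory} 1.
\item Varian, H. R. (2007). Position auctions. \emph{Internat. J. Industrial Organization} 25.
\item Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1.
\item Yao, A. C. (1979). Some complexity questions related to distributive computing. \emph{STOC}.
\item Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264.
\end{list}
\endgroup

\end{document}
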